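\documentclass[12pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\ex}{ex}

\begin{document}

\title{On the Layered Superset Property of Elementary Trapping Sets
for Arbitrary Variable Degree and Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karimi and Banihashemi determined by enumeration which leafless elementary
trapping sets (ETSs) of variable-regular LDPC codes are layered supersets
(LSSs) of cycles, for variable degrees $3\le d\le 6$, girths $g=6,8$ and
sizes up to nine. We study this question for every $d\ge3$ and every
$g\ge6$. First, we find in closed form all the ranges $a\le a_{\max}$,
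$b\le b_{\max}$ in which every connected leafless $(a,b)$ ETS is an LSS of a
$g$-cycle. They are the ranges that avoid five explicit classes if $g=6$,
and six explicit classes if $g=8$. For $g\ge10$, a $g$-cycle has no proper
LSS. For $g=6$ we also decide each individual class. Second, for every
girth, we show that a connected leafless ETS with $b<2d-4$ and $a<3\mu$ is
an LSS of a cycle exactly when its normal graph has no cut node, which is
always so if $a<2\mu$. Here $\mu$ is an extremal size determined by $d$ and
$g$, and the factors $2$ and $3$ cannot be increased in general. Third, for
fixed $g$ and $j=\lfloor (g-2)/4\rfloor$, we prove that an LSS of a cycle
with $a=O(d^{j})$ and $b=O(d)$ is also an LSS of a short cycle, of length
$O(1)$ if $g\le8$ and $O(d^{j-2}\log d)$ if $g\ge10$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{terative} decoders of low-density parity-check (LDPC) codes
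typically fail at low noise on small subgraphs of the Tanner graph known as
trapping sets~\cite{Ric}. A trapping set belongs to the class $(a,b)$ if it
has $a$ variable nodes and $b$ unsatisfied check nodes. Most of the harmful
ones are elementary trapping sets (ETSs) with small $a$ and $b$. To estimate
or lower an error floor, one therefore wants a search that provably misses
none of them.

Karimi and Banihashemi~\cite{KB} based such a search on the layered superset
(LSS) property, under which an ETS can be grown from a cycle by adding single
variable nodes. For variable degrees $3\le d\le6$, girths $g=6,8$, sizes
$a\le9$ and values of $b$ up to at most $10$, they generated the
non-isomorphic structures and tabulated the cycle lengths from which these
can be grown; see also the corrections in~\cite{HBc}. They concluded that all
ETSs with small enough $a$ and $b$ are LSSs of short cycles. Hashemi and
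Banihashemi covered the remaining structures, first by allowing starting
graphs other than cycles~\cite{HB1}, and then by adding path and lollipop
expansions~\cite{HB2}. The second method reaches every leafless ETS. Extremal
graph theory has also been used to bound the sizes of ETSs, for instance by
Dehghan and Banihashemi~\cite{DB} and by Zhao \emph{et al.}~\cite{Zhao}.

The growth rule of an LSS is that of $2$-neighbor bootstrap percolation. For
this process, Freund \emph{et al.}~\cite{FPR} and Dairyko
\emph{et al.}~\cite{Dai} gave degree conditions, at about half the order of
the graph, under which two nodes generate the whole graph. Coja-Oghlan
\emph{et al.}~\cite{CFKR} found small generating sets in regular graphs of
large girth. In these results the generating set need not lie on a cycle.
In our problem it must, and a class $(a,b)$ prescribes only the sum of the
degrees.

To our knowledge, the classes in which single-node growth from cycles
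suffices have so far been found only by enumeration, one pair $(d,g)$ at a
time. We prove three general results for connected leafless ETSs, none of
which uses a computer.
\begin{itemize}
\item For all $d\ge3$ and $g\ge6$, we determine exactly the ranges
$a\le a_{\max}$, $b\le b_{\max}$ in which all structures are LSSs of
$g$-cycles (Theorem~\ref{thm:short}, Corollary~\ref{cor:range} and
Proposition~\ref{prop:ten}). Individual classes are decided for all $a$ when
$g=6$, and for all even $a$ when $g=8$.
\item For all $d\ge3$ and $g\ge6$, we give a condition on $a$, $b$ and the
connectivity under which a structure is an LSS of some cycle
(Theorem~\ref{thm:any}).
\item For fixed $g$, we show that the cycle can be chosen short, provided
that $a$ is within a constant factor of the Moore bound and $b=O(d)$
(Theorem~\ref{thm:length}).
\end{itemize}

Section II fixes the notation, and Section III restates the LSS property in
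terms of obstructions. Sections IV, V and VI contain the three results in the
above order. Section VII concludes the paper.

\section{Definitions and Notations}

Consider a Tanner graph of girth $g\ge6$ whose variable nodes all have degree
$d\ge3$, and put $k=g/2$. Check node degrees are unrestricted. A set
$\mathcal S$ of $a$ variable nodes is an $(a,b)$ \emph{ETS} if every check
node has at most two neighbors in $\mathcal S$, and exactly $b$ check nodes
have one. Its \emph{normal graph} has node set $\mathcal S$ and one edge for
each check node with two neighbors in $\mathcal S$. As in~\cite{KB}, we
consider the family $\mathcal T$ of ETSs whose normal graph is connected and
has minimum degree at least two.

Accordingly, a \emph{structure} is a connected simple graph $H$ with all
degrees in $[2,d]$ and no cycle on fewer than $k$ nodes. Its \emph{class} is
$(a,b)$, where $a=|V(H)|$, $b=da-2e(H)$ and $e(\cdot)$ counts edges. Every
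structure is the normal graph of an ETS in some Tanner graph with parameters
$d$ and $g$. The class of a structure is always \emph{admissible}, meaning
that
\[
a\ge k,\qquad 0\le b\le(d-2)a,\qquad b\equiv da \pmod 2 .
\]

A set $\mathcal S\in\mathcal T$ is an \emph{LSS} of $C\subseteq\mathcal S$ if
there is a chain of members of $\mathcal T$ from $C$ to $\mathcal S$ in which
each step adds one node. Following the tables of~\cite{KB}, we identify a
cycle with its set of variable nodes, allow it to have chords, and allow
$C=\mathcal S$. The term \emph{$x$-cycle} and the \emph{length} of a cycle
refer to the Tanner graph. A cycle on $\ell$ nodes of a normal graph is
written $C_\ell$, so a $g$-cycle is a $C_k$. A structure is
\emph{LSS$_g$} if it is an LSS of at least one $g$-cycle.

For a graph $F$ and $X\subseteq V(F)$, we write $F[X]$ for the induced
subgraph, and define the \emph{deficiency}
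\[
\df_d(X)=\sum_{v\in X}\max\{0,\,d-\deg_F(v)\}.
\]
Thus $\df_d(V(H))=b$ in an $(a,b)$ structure. A \emph{cut node} of a
connected graph is a node whose removal disconnects it.

We use two known bounds. By Mantel's theorem, a triangle-free graph on $n$
nodes has at most $\lfloor n^2/4\rfloor$ edges. By the Moore bound of Alon,
Hoory and Linial~\cite{AHL}, a graph of girth at least $k$ and average degree
at least $x\ge2$ has at least $n_0(x,k)$ nodes, where
\begin{equation}\label{eq:moore}
n_0(x,2j+1)=1+x\sum_{i=0}^{j-1}(x-1)^i,\qquad
n_0(x,2j+2)=2\sum_{i=0}^{j}(x-1)^i .
\end{equation}
In particular, a graph on $n$ nodes with no $C_3$ and no $C_4$ has at most
$n\sqrt{n-1}/2$ edges.

\section{LSS Property and Barriers}

The \emph{closure} $\cl_F(X)$ is obtained from $X\subseteq V(F)$ by adding,
as long as possible, a node with at least two neighbors in the current set.
We say that $X$ is \emph{closed} if $\cl_F(X)=X$, and that $X$
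\emph{generates} $F$ if $\cl_F(X)=V(F)$. A closure taken in a subgraph of $F$
is contained in the closure taken in $F$. A \emph{barrier} is a nonempty set
$W$ in which every node has at most one neighbor outside $W$. The complement
of a closed set is a barrier unless it is empty, and every component of a
barrier is a barrier. Summing degrees over a barrier gives
\begin{equation}\label{eq:bar}
\df_d(W)\ge(d-1)|W|-2e(F[W]).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $H$ be a structure and $C$ a cycle of $H$.
\begin{enumerate}
\item[(i)] $H$ is an LSS of $C$ if and only if $C$ generates $H$, and this
holds if and only if $C$ meets every connected barrier.
\item[(ii)] Every barrier of $H$ has at least two nodes.
\item[(iii)] If $H$ has a cut node, then it has two disjoint barriers and is
not an LSS of any cycle.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Within $H$, adding a node to a member of $\mathcal T$ gives a member of
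$\mathcal T$ exactly when the node has at least two neighbors in it. This is
the first equivalence. If $C$ misses a barrier, no node of the barrier can be
the first to enter the closure. If $C$ does not generate $H$, it misses the
components of $H-\cl_H(C)$. This proves (i). Part (ii) holds since all
degrees are at least two. For a cut node $z$, the components of $H-z$ are
barriers, and a cycle meets only one of them.
\end{IEEEproof}

\section{Characterization by Shortest Cycles}

\subsection{Motivating Examples}

Until Subsection IV-C, let $g\in\{6,8\}$. To treat both girths together, put
$r=k-2$ and $m=r(d-2)+2$, and let $f(n)$ be the largest number of edges of an
$n$-node graph with no cycle on fewer than $k$ nodes. Thus
\[
(k,r,m,f(n))=
\begin{cases}
\bigl(3,\,1,\,d,\,\binom n2\bigr), & g=6,\\
\bigl(4,\,2,\,2d-2,\,\lfloor n^2/4\rfloor\bigr), & g=8.
\end{cases}
\]
In both cases $f$ is convex on the nonnegative integers.

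\begin{example}\label{ex:ear}
Let $uxyv$ be a path in a structure, with $x$ and $y$ of degree two. If
$g=8$, assume that $u$ and $v$ are not adjacent. Then $\{x,y\}$ is a barrier
of deficiency $2d-4$ that no $C_k$ meets, so the structure is not LSS$_g$.
\end{example}

\begin{example}\label{ex:prism}
Take two copies of $K_d$ if $g=6$, or of $K_{d-1,d-1}$ if $g=8$, and join
each node $u$ of the first to its copy $u'$ in the second. The result $\Pi$
is a $(2m,0)$ structure in which both copies are barriers. A $C_k$ can meet
both only if $g=8$, and then it has the form $uvv'u'$ and is closed. Hence
$\Pi$ is not LSS$_g$.
\end{example}

We show next that these two obstructions determine the ranges in which
$g$-cycles suffice.

\subsection{$g=6$ and $g=8$}

For $a>k$, define
\begin{equation}\label{eq:beta}
\beta(a)=
\begin{cases}
da-2f(a-2)-6, & k<a<m+k,\\
2d-4, & m+k\le a\le 2m-2,\\
d, & a=2m-1,\\
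0, & a\ge 2m.
\end{cases}
\end{equation}
The first and third lines overlap only when $d=3$, and there they agree.

\begin{theorem}\label{thm:short}
Let $d\ge3$ and $g\in\{6,8\}$, and let $(a,b)$ be admissible with $a>k$.
\begin{enumerate}
\item[(i)] If $b<\beta(a)$, then every $(a,b)$ structure is LSS$_g$.
\item[(ii)] Let $b\ge\beta(a)$. If $g=8$, assume also that $a$ is even, or
$a\le2d+1$, or $a=4d-5$. Then there is an $(a,b)$ structure that is not
LSS$_g$.
\end{enumerate}
\end{theorem}

The first line of \eqref{eq:beta} comes from counting edges.

\begin{lemma}\label{lem:edges}
A structure $H$ with $a>k$ nodes and more than $f(a-2)+3$ edges contains a
$C_k$, and each of its $C_k$'s generates it.
\end{lemma}
\begin{IEEEproof}
For $g=6$ we have $\binom{a-2}2+3-a^2/4=(a-4)(a-6)/4\ge-1/4$. Hence
$f(a-2)+3\ge\lfloor a^2/4\rfloor$, and $H$ contains a triangle. For $g=8$ we
have
\[
\tfrac12a\sqrt{a-1}\le\tfrac18a(a+3)\le\tfrac14(a-2)^2+3,
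\]
so $H$ contains a $C_4$.

Suppose that the closure of a $C_k$ misses $t>0$ nodes. They form a barrier,
so $2\le t\le a-k$ and $e(H)\le f(a-t)+f(t)+t$. The right side is convex in
$t$ and equals $f(a-2)+3$ at both $t=2$ and $t=a-k$. This is a contradiction.
\end{IEEEproof}

For larger $a$ the cycle has to be chosen. If one cycle fails, we look for
another among the nodes that it leaves out. A step of this kind appears
in~\cite{Dai}. Here it drives an induction on $d$, for which we must drop
connectedness and the bounds on individual degrees.

\begin{lemma}\label{lem:ind}
Let $d\ge2$ and $m=r(d-2)+2$. Let $F$ be a simple graph on $n\ge2$ nodes,
triangle-free if $g=8$, such that either
\begin{enumerate}
\item[(A)] $n\le2m-2$ and $\df_d(V(F))\le2d-5$, or
\item[(B)] $n\le2m-1$ and $\df_d(V(F))\le d-2$.
\end{enumerate}
Then $F$ has a $C_k$ whose closure misses at most one node.
\end{lemma}
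\begin{IEEEproof}
For $d=2$, (A) is impossible and (B) forces $F$ to be a triangle. Let
$d\ge3$. The total deficiency is then at most $2d-5$ in both cases. Put
\[
\varphi(t)=(d-1)t-2f(t)=\lceil t(m-t)/r\rceil .
\]
By \eqref{eq:bar}, a barrier of size $t$ has deficiency at least
$\varphi(t)$, and
\begin{equation}\label{eq:phi}
\varphi(t)\ge d-1\quad(1\le t\le m-1),\qquad
\varphi(t)\ge2d-4\quad(2\le t\le m-2).
\end{equation}
So a barrier with at least two nodes has at least $m-1$ nodes, and in case
(B) it has at least $m$.

\underline{Existence of a $C_k$}: Suppose that there is none. For $g=6$, the
total deficiency is at least $n(2d-n)/2$. This is at least $2d-2$ for
$2\le n\le2d-2$, and exceeds $d-2$ for $n=2d-1$. For $g=8$, the total
deficiency is at least $n(d-\sqrt{n-1})$, which is concave on
$2\le n\le4d-5$. Its value at $n=2$ is $2d-2$. Its value at $n=4d-5$ is at
least $(4d-5)/2$, because $(d-\frac12)^2-(4d-6)=(d-\frac52)^2\ge0$. Each case
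contradicts the hypothesis.

\underline{Passing from $d$ to $d-1$}: Let $A$ be the closure of a $C_k$, and
put $s=|A|$ and $W=V(F)\setminus A$. We may assume $|W|\ge2$. Then
$|W|\ge m-1$, so $2r\le k\le s\le m$. At most $n-s$ edges leave $A$, and
hence
\[
\df_d(A)\ge ds-2f(s)-(n-s)\ge\frac{s(m+2r-s)}{r}-n\ge2m-n .
\]
This is at least $2$ in case (A) and at least $1$ in case (B). Each node of
$W$ loses at most one neighbor in passing to $F[W]$. The deficiency of $F[W]$
with respect to $d-1$ is therefore at most $\df_d(V(F))-\df_d(A)$. Also
$|W|\le n-2r$, and replacing $d$ by $d-1$ lowers $2m$ by $2r$. So $F[W]$
satisfies the hypothesis for $d-1$, and it has a $C_k$, say $C'$, whose
closure in $F[W]$ misses at most one node.

\underline{The new cycle succeeds}: Let $W'=V(F)\setminus\cl_F(C')$, and
suppose that $|W'|\ge2$. We know that $|W\cap W'|\le1$.

Assume first that $W$ and $W'$ are disjoint. In case (B) this gives
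$n\ge2m$. In case (A) both have exactly $m-1$ nodes, so the total deficiency
is at least $2d-2$ by \eqref{eq:phi}. Neither is possible.

Assume next that $W\cap W'=\{w\}$. Then
$\cl_{F[W]}(C')=W\setminus\{w\}$, so $w$ has at most one neighbor in $W$. It
also has at most one in $A$, which contains $W'\setminus\{w\}$. Thus $w$ has
deficiency at least $d-2$, which leaves at most $d-3$ for all other nodes.
For $U\in\{W,W'\}$, at most one edge joins $U\setminus\{w\}$ to $w$, so
\[
d-3\ge\df_d(U\setminus\{w\})\ge\varphi(|U|-1)-1 .
\]
By \eqref{eq:phi}, $|U|-1\ge m$ for both choices of $U$. Hence $n\ge2m+1$, a
contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:short}]
\underline{Part (i)}: For $a<m+k$, the inequality $b<\beta(a)$ says that
$e(H)>f(a-2)+3$, and Lemma~\ref{lem:edges} applies. For $m+k\le a\le2m-2$ we
are in case (A) of Lemma~\ref{lem:ind}. For $a=2m-1$, parity gives
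$b\le d-2$, which is case (B). By Lemma~\ref{lem:basic}(ii), a closure in $H$
cannot miss exactly one node.

\underline{Part (ii)}: It suffices to construct a structure $H_0$ on $a$
nodes that is not LSS$_g$, has deficiency at most $\beta(a)+1$, and has a
cycle missing at most one node. Indeed, that cycle, together with two edges
at the missed node if there is one, is a spanning structure with at most
$a+1$ edges. Delete the other edges of $H_0$ one at a time. No deletion can
create a generating $C_k$, so this covers every admissible $b\ge\beta(a)$
except possibly $b=(d-2)a$. The latter is covered by $C_a$.

We use auxiliary Hamiltonian graphs $R_n$ of maximum degree $d$. For $g=6$
and $n\ge d+1$, join two elements of $\mathbb Z_n$ if their cyclic distance
is at most $\lfloor d/2\rfloor$. If $d$ is odd, also join $i$ to
$i+\lfloor n/2\rfloor$ for $0\le i<\lfloor n/2\rfloor$. For $g=8$ and even
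$n\ge2d$, take two copies of $\mathbb Z_{n/2}$ and join $i$ in the first to
$i,\dots,i+d-1$ in the second. The deficiency of $R_n$ is $dn \bmod 2$. The
graph $H_0$ is as follows.
\begin{enumerate}
\item $k<a<m+k$. For $g=6$, take two nodes $u,v$ of $K_{a-2}$. For $g=8$,
take two nodes $u,v$ on the side of size $p$ of $K_{p,q}$, where
$p=\lceil(a-2)/2\rceil\le d$ and $q=\lfloor(a-2)/2\rfloor\le d-1$. Add a path
$uxyv$. Example~\ref{ex:ear} applies, and the cycle is this path together
with a longest $u$--$v$ path of the original graph.
\item $m+k\le a\le2m-2$. Subdivide twice an edge of a Hamilton cycle of
$R_{a-2}$. Example~\ref{ex:ear} applies.
\item $a=2m$ or $a=2m-1$. Take $\Pi$, or $\Pi$ with one node deleted. A set
generating the latter would generate $\Pi$.
\item $a=2m+r$. For $g=6$, delete $\lfloor d/2\rfloor$ matching edges of
$\Pi$ and join their ends to one new node. For $g=8$, take two copies of
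$K_{d-1,d}$ and add a perfect matching between their larger sides.
\item $a\ge2m+2r$. Take $R_{m+r}$ and $R_{a-m-r}$, delete edges $u_1v_1$ and
$u_2v_2$ of their respective Hamilton cycles, and add $u_1u_2$ and $v_1v_2$.
\end{enumerate}
In 4) and 5) the two parts are barriers and no $C_k$ meets both. In 3)--5)
the required cycle is formed by joining a Hamilton path of one part to a
Hamilton path of the other, through the new node if there is one. The only
exception is $g=8$, $a=2m-1$, where the path in the part $K_{d-2,d-1}$ omits
one node.
\end{IEEEproof}

\begin{corollary}\label{cor:range}
Let $d\ge3$ and $g\in\{6,8\}$. All structures with $a\le a_{\max}$ and
$b\le b_{\max}$ are LSS$_g$ if and only if this range contains none of the
classes listed for $g$ in Table~\ref{tab}.
\end{corollary}

\begin{table}[!h]
\caption{Critical classes $(a,b)$ for variable degree $d\ge3$.}
\label{tab}
\centering
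\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|l|}
\hline
$g=6$ & $(4,\,4d-8)$,\ \ $(d+2,\,3d-6)$,\ \ $(d+3,\,2d-4)$,\ \
$(2d-1,\,d)$,\ \ $(2d,\,0)$\\ \hline
$g=8$ & $(5,\,5d-10)$,\ \ $(2d,\,4d-8)$,\ \ $(2d+1,\,3d-6)$,\ \
$(2d+2,\,2d-4)$,\ \ $(4d-5,\,d)$,\ \ $(4d-4,\,0)$\\ \hline
\end{tabular}
\end{table}

\begin{IEEEproof}
Theorem~\ref{thm:short}(ii) applies to each listed class. Conversely, a
structure that is not LSS$_g$ has $a>k$ and $b\ge\beta(a)$. The first line of
\eqref{eq:beta} is concave in $a$. For $g=6$ it equals $4d-8$ at $a=4$ and
$a=d+1$, and $3d-6$ at $a=d+2$. For $g=8$ it equals $5d-10$ at $a=5$ and
$a=2d-1$, then $4d-8$ at $a=2d$, and $3d-6$ at $a=2d+1$. Together with the
other lines, this shows that some listed class $(a',b')$ has $a'\le a$ and
$b'\le b$.
\end{IEEEproof}

These are therefore exactly the ranges in which Algorithm~1 of~\cite{KB},
started from the $g$-cycles alone, finds all members of $\mathcal T$ for
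every code.

\begin{example}
For $g=6$, the critical classes $(7,4)$ for $d=4$, $(8,6)$ and $(9,5)$ for
$d=5$, and $(9,8)$ for $d=6$ are among the places where longer cycles first
appear in the tables of~\cite{KB}. Beyond those tables,
Corollary~\ref{cor:range} shows that $6$-cycles suffice for $d=7$, $g=6$,
$a\le12$, $b\le9$, and that $8$-cycles suffice for $d=6$, $g=8$, $a\le18$,
$b\le7$.
\end{example}

\subsection{$g\ge10$}

\begin{proposition}\label{prop:ten}
For $g\ge10$, the only LSS$_g$ structure is $C_k$.
\end{proposition}
\begin{IEEEproof}
A node outside a $C_k$ with two neighbors on it would lie on a cycle with at
most $\lfloor k/2\rfloor+2<k$ nodes. So every $C_k$ is closed, and by the
girth it has no chord.
\end{IEEEproof}

\section{Characterization by Arbitrary Cycles}

Now let $g\ge6$ be arbitrary. Let $\ex(t)$ be the largest number of edges of
a $t$-node graph with no cycle on fewer than $k$ nodes, and put
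\[
\mu=\mu(d,g)=\min\{t\ge2:\ (d-1)t-2\ex(t)<2d-4\}.
\]
By \eqref{eq:bar}, every barrier of a structure has at least $\mu$ nodes or
deficiency at least $2d-4$. For $d=3$ we have $\mu=k$. For $d\ge4$,
\begin{equation}\label{eq:mu}
\mu(d,6)=d-1,\qquad \mu(d,8)=2d-3,\qquad
\mu(d,g)\ge n_0(d-2,k)\quad(g\ge8).
\end{equation}
The equalities follow from the formula for $\varphi$. For the inequality,
note that $\mu\ge2d-3$, so a graph attaining $\ex(\mu)$ has average degree
above $d-1-(2d-4)/\mu>d-2$.

\begin{theorem}\label{thm:any}
Let $d\ge3$ and $g\ge6$, let $H$ be an $(a,b)$ structure, and put
\[
\nu=\lfloor a/\mu\rfloor+\lfloor b/(2d-4)\rfloor .
\]
If $H$ is $\kappa$-connected and $\nu\le\kappa$, then $H$ is an LSS of a
cycle. In particular, every structure with $\nu\le1$ is an LSS of a cycle,
and a structure with $\nu\le2$ is an LSS of a cycle if and only if it has no
cut node.
\end{theorem}

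Two node sets \emph{touch} if they intersect or are joined by an edge. The
next lemma uses the rerouting argument of Chv\'atal and Erd\H{o}s~\cite{CE},
in the form that Veldman~\cite{Vel} gave it for the family of connected sets
of a fixed size. For families whose members touch pairwise, a result of this
type is due to Birmel\'e \emph{et al.}~\cite{BBR}. We need an arbitrary
family and give a full proof.

\begin{lemma}\label{lem:hit}
Let $H$ be a $\kappa$-connected graph, $\kappa\ge2$, and let $\mathcal F$ be
a family of nonempty connected node sets. If among any $\kappa+1$ members of
$\mathcal F$ two touch, then some cycle meets every member.
\end{lemma}
\begin{IEEEproof}
Call a set \emph{full} if it contains a member of $\mathcal F$. Choose a
cycle $C$ that minimizes the total number of nodes in full components of
$H-C$, and suppose that a full component $D$ exists. For $J\subseteq V(C)$,
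let $J^*$ be the union of $J$ and all components of $H-C$ with a neighbor in
$J$. We claim that
\begin{quote}
$(*)$ if a cycle $C'$ meets $D$ and $J=V(C)\setminus V(C')$, then $J^*$ is
full.
\end{quote}
Each component of $H-C'$ lies in $J^*$ or in a component of $H-C$. If $J^*$
were not full, all full components of $H-C'$ would lie in full components of
$H-C$. They also omit a node of $D$, contrary to the choice of $C$.

Let $v_1,\dots,v_p$ be the neighbors of $D$ on $C$, in cyclic order. By
$2$-connectedness, $p\ge2$. Let $I_i$ be the open arc from $v_i$ to
$v_{i+1}$, with indices modulo $p$. Replacing $I_i$ by a path through $D$ and
using $(*)$ shows that $I_i^*$ is full. In particular $I_i\ne\emptyset$, so
$\{v_1,\dots,v_p\}$ separates $H$ and $p\ge\kappa$. Let $J_i$ be the shortest
initial segment of $I_i$ for which $J_i^*$ is full. No $J_i^*$ touches $D$.
By the hypothesis, $J_i^*$ and $J_l^*$ therefore touch for some $i\ne l$.

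Hence there are $x\in J_i$ and $y\in J_l$ that are adjacent, or that have
neighbors in a common component of $H-C$ other than $D$. Let $P$ and $Q$ be
the segments of $J_i$ and $J_l$ that precede $x$ and $y$, and choose the pair
with $|P|+|Q|$ least. Then $P^*$ and $Q^*$ do not touch, and neither is full.
As members of $\mathcal F$ are connected, $(P\cup Q)^*=P^*\cup Q^*$ is not
full. Now go from $v_i$ through $D$ to $v_l$, backward along $C$ to $x$,
across to $y$, and forward along $C$ to $v_i$. This cycle omits from $C$
exactly $P\cup Q$, contradicting $(*)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:any}]
In a family of disjoint barriers, at most $\lfloor b/(2d-4)\rfloor$ have
deficiency at least $2d-4$, and each of the others has at least $\mu$ nodes.
So the family has at most $\nu$ members. For $\kappa\ge2$, apply
Lemma~\ref{lem:hit} to the connected barriers and use
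Lemma~\ref{lem:basic}(i). If $\nu\le1$, then $H$ is $2$-connected by
Lemma~\ref{lem:basic}(iii), and the same argument applies. That lemma also
gives the ``only if'' statement.
\end{IEEEproof}

For $b<2d-4$, the two special cases cover $a<2\mu$ and $a<3\mu$. Neither
factor can be increased in general.

\begin{example}\label{ex:sharp}
Let $\Gamma$ be a $2$-connected $d$-regular graph of girth at least $k$ on
$n$ nodes, and let $uv$ be an edge. Take two copies of $\Gamma-uv$ and join
the copies of $u$. This is a $(2n,2)$ structure with a cut node. Next take
three copies of $\Gamma-uv$, join one new node to the copies of $u$, and join
another to the copies of $v$. This is a $2$-connected $(3n+2,\,2d-6)$
structure. Its three copies are barriers, and a cycle meets at most two of
them. So neither structure is an LSS of a cycle.

For $d\ge4$, the choices $\Gamma=K_{d+1}$ and $\Gamma=K_{d,d}$ give $n=\mu+2$
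for $g=6$ and $n=\mu+3$ for $g=8$. For $g\in\{12,16,24\}$ and $d-1$ a prime
power, incidence graphs of generalized polygons have $n=n_0(d,k)$~\cite{EJ}.
By \eqref{eq:mu}, this is $(1+o(1))\mu$ as $d\to\infty$.
\end{example}

\section{Length of the Required Cycles}

Theorem~\ref{thm:any} gives no bound on the length of the cycle. Put
$j=\lfloor(g-2)/4\rfloor$, so that the Moore bound $n_0(d,k)$ is of order
$d^j$, and let
\[
\lambda=\begin{cases}1, & g=6,8,\\ d^{\,j-2}\ln d, & g\ge10.\end{cases}
\]

\begin{theorem}\label{thm:length}
For every girth $g\ge6$ and integer $\gamma\ge1$ there is a constant
$c=c(g,\gamma)$ such that the following holds for all $d\ge3$. If an $(a,b)$
structure $H$ with $a\le\gamma d^j$ and $b\le\gamma d$ is an LSS of a cycle,
then it is an LSS of a cycle of length at most $c\lambda$.
\end{theorem}

The proof splits $H$ into a bounded number of well-connected pieces, finds a
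short generating path in each piece that is needed, and splices these paths
into the given cycle. Throughout, constants depend only on $g$ and $\gamma$.
We may assume that $d$ exceeds any such constant, since otherwise $a$ is
bounded.

\subsection{Generating Paths}

Call a node set or subgraph of $H$ \emph{large} if it has at least $(d/50)^j$
nodes. There are at most $h=50^j\gamma$ disjoint large sets, and a set of
$O(\lambda)$ nodes is not large. Call a nonempty subgraph \emph{thick} if its
minimum degree is at least $d/10$. We use three standard consequences of the
girth.
\begin{enumerate}
\item[(P1)] A subgraph of average degree at least $d/40$ is large, by
\eqref{eq:moore}. In particular, all components of a thick subgraph are
large.
\item[(P2)] In a thick subgraph, a shortest path has at most
$\Delta=(2j+1)h$ nodes. Indeed, each ball of radius $j$ has at least
$(d/10-1)^j$ nodes because $k\ge2j+1$, and a longer shortest path would give
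$h+1$ disjoint such balls.
\item[(P3)] In a subgraph $F$, let $\langle X\rangle_F$ be obtained from $X$
by adding, as long as possible, a node with at least $d/40$ neighbors in the
current set. Then $\langle X\rangle_F\subseteq\cl_F(X)$. If $|X|=O(\lambda)$,
then $|\langle X\rangle_F|\le2|X|$, since a set reached after $|X|\ge1$
additions has average degree at least $d/40$ and would be large.
\end{enumerate}

The next proof follows the greedy amplification idea of~\cite{CFKR}.

\begin{lemma}\label{lem:seeds}
There is a constant $c_0$ such that every subgraph $F$ of $H$ with minimum
degree at least $d/3$ is generated by at most $c_0\lambda$ nodes.
\end{lemma}
\begin{IEEEproof}
Let $F'$ be thick, and let $B$ be a nonempty closed set of $F'$ that is not
large. By (P1), at least $|B|d/20$ edges leave $B$. As $B$ is closed, their
outer ends are distinct; call this set $N$. Each node of $N$ has at least
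$d/20$ neighbors outside $B$. Hence some $v\notin B$ has at least
$|B|d^2/(400a)$ neighbors in $N$, and they all lie in
$\cl_{F'}(B\cup\{v\})$. One more chosen node thus multiplies the size of the
closure by at least $1+d^{2-j}/(400\gamma)$. Starting from a single node, we
reach a large closure with $O(\lambda)$ chosen nodes.

Apply this repeatedly, taking for $F'$ the subgraph of $F$ induced by the
nodes not yet generated. They form a barrier of $F$, so $F'$ is thick. Each
round generates a new large set, so there are at most $h$ rounds.
\end{IEEEproof}

Fix the numbers
\[
c_1=\Delta(h+1),\qquad \tau=c_1(2\gamma+1)(c_1+1)^h,\qquad
\sigma=2\tau+6\Delta c_0\lambda+3\Delta .
\]
Call a subgraph $F$ \emph{robust} if its minimum degree is at least $d/3$
and $F-Y$ has at most one large component whenever $|Y|\le\sigma$.

\begin{lemma}\label{lem:path}
Let $F$ be robust, let $T\subseteq V(F)$ with $|T|\le\tau$, and let $x,y$ be
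distinct nodes of $F-T$. Then $F-T$ has an $x$--$y$ path $P$ with
$O(\lambda)$ nodes such that $T\cup V(P)$ generates $F$.
\end{lemma}
\begin{IEEEproof}
We grow two disjoint paths in $F-T$ from $x$ and $y$. Let $x'$ and $y'$ be
their current tips, let $Q$ consist of $T$ and all nodes of the paths other
than the tips, and let $U=\langle Q\rangle_F$. We maintain $x',y'\notin U$.
This holds initially, since $|T|<d/40$ gives $U=T$.

There will be at most $c_0\lambda$ steps, each adding at most $3\Delta$ nodes
to $Q$. By (P3), $|U|\le\sigma-3\Delta$ throughout. For any set $E$ of at
most $3\Delta$ nodes, $F-U-E$ is nonempty and has minimum degree at least
$d/3-d/40-3\Delta$. It is thus thick, and it is connected because $F$ is
robust. By (P2), each shortest path used below has at most $\Delta$ nodes.

Take a generating set from Lemma~\ref{lem:seeds} and process its nodes $z$ in
turn. If $z\in U\cup\{x',y'\}$, do nothing. Otherwise let $P_1$ be a shortest
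$x'$--$z$ path in $F-U-y'$, and put
$U'=\langle Q\cup V(P_1)\cup\{y'\}\rangle_F$. This set is not large, so every
thick subgraph has a node outside it. Let $P_2$ be a shortest path from $z$
to a node outside $U'$ in $F-U-(V(P_1)\setminus\{z\})-y'$. Let $P_3$ be a
shortest path from $y'$ to a node outside $U'$ in $F-U-V(P_1)-V(P_2)$. Extend
the first path by $P_1$ and $P_2$, and the second by $P_3$. The new set $Q$
contains $V(P_1)\cup\{y'\}$ and the old $Q$, and is contained in $U'$. Hence
the new $U$ equals $U'$. It contains $z$ and the old tips, and it avoids the
new tips.

At the end, join the tips by a shortest path in $F-U$ to obtain $P$. The
closure of $T\cup V(P)$ contains $U\cup\{x',y'\}$, and hence the whole
generating set.
\end{IEEEproof}

\subsection{Shortening a Generating Cycle}

The pieces come from the familiar device of removing small separators.

\begin{lemma}\label{lem:split}
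Let $X_0\subseteq V(H)$, $s\ge|X_0|$ and $\theta\ge1$. There are a set
$X\supseteq X_0$ and a number $M\ge|X|$, with $s\le M\le(\theta+1)^hs$, such
that $D-Y$ has at most one large component for every component $D$ of $H-X$
and every set $Y$ with $|Y|\le\theta M$.
\end{lemma}
\begin{IEEEproof}
Start with $X=X_0$ and $M=s$. While some $D$ and $Y$ violate the conclusion,
add $Y\cap V(D)$ to $X$ and multiply $M$ by $\theta+1$. The number of large
components of $H-X$ increases each time, so there are at most $h$ steps.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:length}]
Let $C$ be a cycle that generates $H$.

\underline{Regions}: Since $b\le\gamma d$, at most $2\gamma$ nodes have
degree below $d/2$. Let $X_0$ consist of these nodes and one node of $C$.
Apply Lemma~\ref{lem:split} with $s=2\gamma+1$ and $\theta=c_1$ to get $X$
and $M$, where $c_1M\le\tau$. Call the components of $H-X$ \emph{regions}. A
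region remains thick after at most $c_1M$ of its nodes are deleted, and
therefore remains connected. There are at most $h$ regions.

\underline{Pieces}: Apply Lemma~\ref{lem:split} again, starting from $X$ with
$s=\sigma$ and $\theta=3$. This gives $Z\supseteq X$ and $M'=O(\lambda)$ with
$|Z|\le M'$ and $\sigma\le M'$. Put $\bar Z=\langle Z\rangle_H$, so that
$|\bar Z|\le2M'$, and call the components of $H-\bar Z$ \emph{pieces}. A
piece $F$ has minimum degree at least $d/2-d/40\ge d/3$ and lies in a
component $D'$ of $H-Z$. If $Y\subseteq V(F)$ and $|Y|\le\sigma$, the
components of $F-Y$ are components of $D'-(\bar Z\cup Y)$, and
$|\bar Z\cup Y|\le3M'$. So every piece is robust. There are at most $h$
pieces, each inside a region.

\underline{Rerouting}: The graph $C-X$ consists of at most $M$ paths, which
we call \emph{passes}. Each lies in a region. Keep all nodes of $C$ in $X$,
the edges of $C$ incident with them, and all one-node passes. Call a region
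\emph{active} if it contains a pass with at least two nodes.

Let $D$ be active, and let $F_1,\dots,F_p$ be its pieces. In each $F_i$
choose two nodes $x_i,y_i$ that are not ends of passes. For one pass in $D$
with distinct ends $u$ and $v$, form the pairs
\[
(u,x_1),\ (y_1,x_2),\ \dots,\ (y_{p-1},x_p),\ (y_p,v).
\]
For each other pass in $D$ with distinct ends, form the pair of its ends. All
these pairs are disjoint. Join the pairs one after another by shortest paths
in $D$ that avoid the earlier paths, the other pairs and the one-node passes.
The pairs and one-node passes number at most $M+h$. Inductively, at most
$\Delta(M+h)\le c_1M$ nodes are avoided, so each path exists and has at most
$\Delta$ nodes by (P2).

Let $T_i$ be the set of nodes of $F_i-\{x_i,y_i\}$ on these paths and
one-node passes. Then $|T_i|\le\tau$. Join $x_i$ to $y_i$ in $F_i-T_i$ by the
path of Lemma~\ref{lem:path}. Once this is done in every active region, the
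passes have been replaced by disjoint paths with the same ends. The result is
a cycle $C'$ with $O(\lambda)$ nodes.

\underline{The new cycle generates $H$}: By Lemma~\ref{lem:path},
$A=\cl_H(C')$ contains every piece of an active region $D$. So
$V(D)\setminus A$ lies in $\bar Z$ and is not large. If it were nonempty, it
would induce a subgraph of minimum degree at least $d/2-M-1$, contrary to
(P1). Hence $A$ contains all active regions. The other nodes of $C$ lie on
$C'$. Thus $V(C)\subseteq A$, and $A=V(H)$.
\end{IEEEproof}

\begin{corollary}\label{cor:all}
Fix $g\in\{6,8,10,12,14,16,22,24\}$, and let $H$ be an $(a,b)$ structure with
$b<2d-4$. If $a<2\mu$, or if $a<3\mu$ and $H$ has no cut node, then $H$ is an
LSS of a cycle of length $O(\lambda)$.
\end{corollary}
\begin{IEEEproof}
By Theorems~\ref{thm:any} and~\ref{thm:length}, it suffices that
$\mu=O(d^j)$. For $g\le8$ this is \eqref{eq:mu}. For every prime $q$ there
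are $(q+1)$-regular graphs of girths $6$, $8$ and $12$ with $O(q^2)$,
$O(q^3)$ and $O(q^5)$ nodes, respectively~\cite{EJ}. For $d\le q\le2d$, the
order of the appropriate graph is an upper bound on $\mu$.
\end{IEEEproof}

\begin{remark}
The structures in Corollary~\ref{cor:all} have $\Theta(d^j)$ nodes, because
$V(H)$ is itself a barrier and so $a\ge\mu$. For $g=10$ and $g=12$, for
instance, they have $\Theta(d^2)$ nodes and grow from cycles of length
$O(\log d)$, although by Proposition~\ref{prop:ten} a $g$-cycle cannot grow
at all.
\end{remark}

\section{Conclusion}

For connected leafless ETSs with any variable degree $d\ge3$ and girth
$g\ge6$, we determined the ranges of classes in which the LSS search from
$g$-cycles is exhaustive. We also showed that, for $b<2d-4$ and $a<3\mu$, a
cut node is the only obstruction to growth from a cycle, and that for fixed
$g$ the starting cycle can be shortened whenever $a=O(d^j)$ and $b=O(d)$.

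Two points are not settled here. For $g=8$ and odd $a\ge2d+3$ other than
$4d-5$, we have shown only that $b<\beta(a)$ is sufficient for an individual
class; this does not affect Corollary~\ref{cor:range}. Also, the constant in
Theorem~\ref{thm:length} is too large for practical use, and for $g\ge10$ we
do not know whether the order $\lambda$ is best possible.

\end{document}
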